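# Minimax detection of a high-dimensional changepoint in exponential families, and the cost of low counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Many multivariate time series consist of counts, or of variates of mixed type, while most theory for detecting sparse and dense changes concerns a shift in mean under additive noise. We give a test, computable in linear time, with a finite-sample power guarantee when each variate follows its own one-parameter exponential family. The baseline parameters are unknown and unrestricted, and the constants in the guarantee do not depend on the families. For Gaussian data the test attains the known minimax rate. For Poisson and negative binomial data we prove a matching lower bound, and so determine the minimax rate for every length, dimension, sparsity, error probability and lower limit on the means. This rate can be polynomially larger than the Gaussian one. If $s$ of $d$ variates change, it contains an extra term of order $\min\{s,s^{1/2}d^{1/4}\}$ at fixed error probability. The extra term is largest for changes near the middle of the series, and it disappears when each variate is expected to record at least one event over the whole series.

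## 1 Introduction

A change in a multivariate series may affect a few variates strongly or many variates weakly. Tickle, Eckley and Fearnhead (2020) proposed SUBSET, which handles both cases by penalising a sum of likelihood ratio statistics. It can be run with any parametric model, and they applied it to negative binomial counts of terrorist incidents. Their false alarm and power theorems, however, are for a change in Gaussian mean with known variance.

The Gaussian problem is now well understood. Following Enikeeva and Harchaoui (2019), Liu, Gao and Samworth (2021) found its minimax testing rate, and Xiang and Gao (2024) obtained sharp constants in certain regimes. Pilliat, Carpentier and Verzelen (2023) and Moen, Glad and Tveten (2024) treat multiple changes. Li et al. (2023) allow the additive noise to be heavy-tailed.

Less is known for counts, where the variance depends on an unknown baseline and a normal approximation can fail however long the series is. Hu et al. (2022) find asymptotic detection boundaries for sparse Poisson changes with means bounded below. Donoho and Kipnis (2022) and Chan (2023) study sparse differences between two frequency tables. To our knowledge, the minimax rate across all sparsities has not been found for a changepoint in Poisson or negative binomial data.

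We make two contributions. The first is a power theorem for arbitrary one-parameter exponential families, which may differ between variates. The second is a proof that its rate cannot be improved for Poisson or negative binomial data. Up to constants, the Poisson family is therefore the hardest case covered by the theorem. It also follows that no procedure can carry the Gaussian guarantee of SUBSET over to counts with unrestricted means.

## 2 An Introduction to the Low-Count Problem

The following informal calculation shows why counts behave differently. Suppose that half of the $d$ variates are each expected to record one event over the whole series. The others are quiet, with an expected total of $\eta\ll1$. Midway through the series, the rates of $s$ quiet variates move up or down by a constant factor. On the square-root scale, which stabilises the variance, the total squared size of this change is of order $s\eta$.

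If the directions of change are random, only variates with two or more events are informative. About $s\eta^2$ of the affected variates have two events. They are hidden among order $d$ unaffected variates that also have two events, and these contribute noise of order $\sqrt d$. Detection should therefore require $s\eta^2\gtrsim\sqrt d$, which is a change of size $s^{1/2}d^{1/4}$. The Gaussian requirement is at most $d^{1/2}$.

A change near one end of the series is less affected, because the longer segment then reveals which variates are quiet. Section 4 makes these statements precise.

## 3 Background

We observe independent variables $y_{i,j}$, for $i=1,\dots,d$ and $j=1,\dots,n$. Variate $i$ has densities

$$g_i(y\mid\theta)=\exp\{\theta y-\psi_i(\theta)\},\qquad\theta\in\Theta_i,$$

with respect to a non-degenerate measure on $\mathbb R$, where $\Theta_i$ is an open interval. A one-parameter exponential family takes this form when it is written in terms of its sufficient statistic and natural parameter. Our model is

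$$y_{i,j}\sim\begin{cases}g_i(\cdot\mid\theta_{i,1})&\text{for }j\le\tau,\\ g_i(\cdot\mid\theta_{i,2})&\text{for }j>\tau.\end{cases}\tag{1}$$

The affected set is $\mathcal S=\{i:\theta_{i,1}\ne\theta_{i,2}\}$, and there is no change if it is empty. Write $\tau_*=\min\{\tau,n-\tau\}$ and $\kappa=\tau_*/n$.

We measure the size of a change by the Bhattacharyya distance from the law of the data to the set of laws with no change. For a single observation this distance is

$$B_i(\theta,\theta')=-\log\int\sqrt{g_i(\cdot\mid\theta)\,g_i(\cdot\mid\theta')}=\tfrac12\psi_i(\theta)+\tfrac12\psi_i(\theta')-\psi_i\big(\tfrac{\theta+\theta'}2\big).$$

The *energy* of the change is thus

$$\mathcal E=\sum_{i\in\mathcal S}\mathcal E_i,\qquad\mathcal E_i=\inf_{\theta\in\Theta_i}\big\{\tau B_i(\theta_{i,1},\theta)+(n-\tau)B_i(\theta_{i,2},\theta)\big\}.$$

For a change of size $\Delta_i$ in a Gaussian mean with unit variance, $8\mathcal E=n\kappa(1-\kappa)\sum_i\Delta_i^2$. This is the signal strength used by Tickle et al. (2020) and Liu et al. (2021). For Poisson data with means $\mu_{i,1}$ and $\mu_{i,2}$, we have $2\mathcal E=n\kappa(1-\kappa)\sum_i(\sqrt{\mu_{i,1}}-\sqrt{\mu_{i,2}})^2$.

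Throughout, $\varepsilon\in(0,1/4]$ is the error probability and $x=\log(1/\varepsilon)$. Unless stated otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

## 4 TWIN

### 4.1 Detecting a Single Changepoint

Outside the Gaussian model, the null mean of a likelihood ratio statistic generally depends on the unknown baseline. Errors in centring then accumulate over the $d$ variates. Our procedure, TWIN (**T**esting **W**ith **I**nternal **N**ulls), avoids this by using statistics that are centred exactly by symmetry.

Let $n\ge8$. For each scale $m\in\{1,2,4,\dots\}$ with $m\le n/8$, put

$$\ell=\ell_m=\log\frac{6\lfloor\log_2(n/m)\rfloor^2}{\varepsilon},\quad H=\ell+\sqrt{d\ell},\quad K=\Big\lceil\log\frac H\ell\Big\rceil,\quad N=\min\Big\{\Big\lfloor\frac n{4m}\Big\rfloor,\Big\lceil\frac H\ell\Big\rceil\Big\}.$$

Note that $K\ge1$, $N\ge2$ and $N\ell\le2H$.

The two *test blocks* are $\{1,\dots,m\}$ and $\{m+1,\dots,2m\}$. Divide the last $2\lfloor n/4\rfloor$ time points into two equal *reference stretches*, and pair one with each test block. We define our statistics on the first pair. A prime denotes the same statistic computed on the second pair.

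**Large changes in a variate.** In the reference stretch, take a *comparison block* of length $\bar m=\lfloor n/8\rfloor$ and a disjoint *control block* of length $m$. Let $D_i$ be a score comparing the test block of variate $i$ with its comparison block. Let $\tilde D_i$ be the same score with the control block in place of the test block. We allow two scores.

- The *likelihood ratio score* is twice the log of the generalised likelihood ratio for equality of the parameters of the two blocks.
- The *sign score* does not use the family. For each $q\in\{1,2,4,\dots,m\}$, cut the test block, and the first $m$ points of the comparison block, into $q$ equal pieces. Let $\zeta_q$ be the sum of the signs of the $q$ differences between corresponding piece totals. The score is the largest $q$ with $|\zeta_q|\ge3q/4$, or zero if there is none.

With $\alpha_k=8k+12$, define, for $k=1,\dots,K$,

$$\Psi_{i,k}=\mathbb 1\{D_i>\alpha_k\}-\mathbb 1\{\tilde D_i>\alpha_k\},\qquad V_k=\sum_{i=1}^d\Psi_{i,k}\Psi'_{i,k},\qquad U=\sum_{i=1}^d(D_i-\alpha_K)_+.$$

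**Small changes in many variates.** For $z=(z_0,\dots,z_N)$, let $u_j=(z_0-z_j)_+$ for $j=1,\dots,N$. Set $\varphi(z)=\gamma(z)=0$ if $u_1=0$, and otherwise

$$\varphi(z)=\frac{\sqrt N\,u_1}{\|u\|},\qquad\gamma(z)=\frac{u_1\sum_ju_j}{\|u\|^2}-1,$$

where $\|\cdot\|$ is the Euclidean norm. For variate $i$, let $X$ be the total of the test block. Let $Y_1,\dots,Y_N$ be the totals of $N$ disjoint blocks of length $m$ in the reference stretch. Put

$$\begin{aligned}\Phi_i^+&=\varphi(Y_1,X,Y_2,\dots,Y_N)-\varphi(X,Y_1,Y_2,\dots,Y_N),\\ \Gamma_i^+&=\gamma(Y_1,X,Y_2,\dots,Y_N)-\gamma(X,Y_1,Y_2,\dots,Y_N).\end{aligned}$$

Define $\Phi_i^-$ and $\Gamma_i^-$ in the same way from the negated data, and let

$$T_i=\Gamma_i^++\Gamma_i^-+\Phi_i^+(\Phi_i^+)'+\Phi_i^-(\Phi_i^-)',\qquad T=\sum_{i=1}^dT_i.$$

Each product acts as a squared, standardised difference of means. Such a statistic loses power when a few extreme values dominate $\|u\|$, and the $\Gamma$ terms make up for this loss.

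**The test.** For an absolute constant $C_0$, fixed in Section B, set

$$S_m=\max\Big\{U-16\ell,\ \max_{1\le k\le K}\big(V_k-C_0e^{-k}H\big),\ T-C_0H\Big\}.$$

TWIN declares a change if $S_m>0$ for some $m$, on either the data or their time reversal.

### 4.2 Theory for a Change in an Exponential Family

We begin with the false alarm rate.

**Theorem 4.1.** *Let $n\ge8$. If there is no change in (1), then TWIN, with either score, declares a change with probability at most $\varepsilon$. With the sign score, this holds whenever the data are independent and, within each variate, identically distributed.*

**Proof**: See Section B of the Supplementary Material.

Our main result is stated in terms of

$$R(s,\kappa,b,\ell)=\ell+s\log\Big(1+\frac{\sqrt{d\ell}}s\Big)+\min\Big\{s,\ (\kappa s)^{1/2}(d\ell)^{1/4},\ \frac{b\sqrt{d\ell}}n\Big\}\tag{2}$$

and $\ell(\kappa)=x+\log\log_2(1/\kappa)$.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. In model (1), let $n\ge8$, $\tau_*\ge2$ and $|\mathcal S|\le s\le d$. Let $b\in[0,\infty]$ be any upper bound on the excess kurtosis of the observations in the affected variates. If*

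$$\mathcal E\ge C\,R\big(s,\kappa,b,\ell(\kappa)\big),$$

*then TWIN with the likelihood ratio score declares a change with probability at least $1-\varepsilon$. The same is true of the sign score if $\mathcal E$ is replaced by $\sum_i\min\{\mathcal E_i,\tau_*\}$.*

**Proof**: See Section B of the Supplementary Material.

The test does not use $s$, $\tau$ or $b$. The choice $b=\infty$ is allowed, so the theorem places no condition on the families or their parameters. The sign score covers, for example, negative binomial variates with unknown and unequal dispersions.

The restriction $\tau_*\ge2$ is needed in general. Take Bernoulli variates with $\tau=1$ and success probability $1/2$ after the change. Draw each earlier probability independently and uniformly from $\{1/4,3/4\}$. Then $\mathcal E\asymp d$, but the data have exactly a null distribution.

For known infinitely divisible families, such as the Gaussian, Poisson, gamma and negative binomial, both restrictions can be removed by data thinning (Neufeld et al., 2024). Replace each observation by a draw from the conditional law of four independent, identically distributed summands given their total. By sufficiency this law does not involve $\theta$. The new data follow (1) with $(n,\tau,\psi_i,b)$ replaced by $(4n,4\tau,\psi_i/4,4b)$, which leaves $\mathcal E$ and $R$ unchanged. For these families, the likelihood ratio versions of Theorems 4.1 and 4.2 therefore hold for all $n\ge2$ and all $\tau$.

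We next show that every term in (2) is needed. By the *count model* we mean (1) with all variates negative binomial with known dispersion parameter $r\in(0,\infty]$, and with all means at least $\mu_0\ge0$, whether or not there is a change. An observation with mean $\mu$ has variance $\mu+\mu^2/r$, and $r=\infty$ is the Poisson case.

**Theorem 4.3.** *In the count model, let $1\le s\le d$, and let $t$ and $J$ be positive integers with $2^Jt\le n$. Every test with false alarm probability at most $\varepsilon$ has power less than $1-\varepsilon$ against some change with $|\mathcal S|\le s$, $\tau\in\{t,2t,\dots,2^{J-1}t\}$ and*

$$\mathcal E\ge c\,R\big(s,\ t/n,\ 1/\mu_0,\ x+\log J\big).$$

*Here $c>0$ depends only on $\min\{r,1\}$, and tests may be randomised.*

**Proof**: See Section B of the Supplementary Material.

The case $J=1$ shows that the dependence on $\kappa$ remains when the location is known. Now let $\mathcal E^*$ be the infimum of the values $\rho$ for which some test of level $\varepsilon$ has power $1-\varepsilon$ against every change with $|\mathcal S|\le s$ and $\mathcal E\ge\rho$.

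**Corollary 4.4.** *In the count model, for all $n\ge2$, $1\le s\le d$, $\varepsilon\le1/4$ and $\mu_0\ge0$,*

$$\mathcal E^*\asymp\max_{1\le t\le n/2}R\big(s,\ t/n,\ 1/\mu_0,\ \ell(t/n)\big),$$

*with constants depending only on $\min\{r,1\}$. In particular, if $\mu_0=0$ and $L=x+\log\log_2n$, then*

$$\mathcal E^*\asymp L+s\log\Big(1+\frac{\sqrt{dL}}s\Big)+\min\big\{s,\ s^{1/2}(dx)^{1/4}\big\}.\tag{3}$$

*If instead $n\mu_0\ge1$, then (3) holds without its last term.*

**Proof**: See Section B of the Supplementary Material.

### 4.3 Relationship to Other Multivariate Changepoint Tests

For Gaussian data and $a=\max\{n,d\}$, the power theorem of Tickle et al. (2020) requires energy of order

$$\log a+\min\{s\log d,\ \sqrt{d\log a}\}$$

for an error probability that is polynomially small in $a$. Theorem 4.2 with $b=0$ requires at most the order of the first two terms of (3), which is never larger. For fixed $\varepsilon$ these two terms are the minimax rate of Liu et al. (2021), so the Gaussian case of our theorem is theirs. What is new is that this rate is attained in all exponential families when $b\lesssim n$, together with the rate that replaces it otherwise.

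The difference can be large. For fixed $\varepsilon$, $s=d$ and $\mu_0=0$, the rate for counts is

$$\mathcal E^*\asymp L+\sqrt{dL}+d^{3/4}.$$

When $n$ is polynomial in $d$, no test can match the order $\sqrt{d\log a}$ that SUBSET achieves for Gaussian data. The term $d^{3/4}$ carries no iterated logarithm, since it comes from changes near the middle of the series.

The exponent $3/4$ is known from testing whether two discrete distributions are equal or far apart in Hellinger distance (Diakonikolas and Kane, 2016; Daskalakis, Kamath and Wright, 2018). That problem corresponds to Poisson data with $s=d$, $\mu_0=0$, fixed $\varepsilon$ and a known location $\tau=n/2$. Our lower bound takes from that literature the device of hiding light coordinates among heavy ones.

Several other ingredients are borrowed. The statistic $U$ has the form of the sparse statistic of SUBSET. Dyadic blocks at the ends of the series, and the random-support prior in our lower bound, follow Liu et al. (2021). Pilliat et al. (2023) count exceedances at several levels, and location-dependent iterated logarithms appear in Verzelen et al. (2023). Multiplying independent copies to remove bias is standard (Chen and Qin, 2010), and the control block is similar in spirit to a knockoff (Barber and Candès, 2015). The main new ingredient is the statistic $T_i$, with the bounds on its mean in Lemmas A.4 and A.5.

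## 5 Conclusions

We have given one test that adapts to the sparsity, the location and the baseline parameters of a change in any collection of one-parameter exponential families. Its rate is minimax for Poisson and negative binomial data, and it shows when low counts make detection harder than Gaussian theory predicts.

Our results concern the detection of one change in independent data. We have not optimised the constants or studied the test numerically. Localisation and multiple changes are natural next questions.

# Supplementary Material

## A Preliminary Lemmas

We first study the statistics for a single variate, and drop the index $i$ from them in this section. The variates are combined in Section B, using Bernstein's inequality in the following form.

**Lemma A.1** (Boucheron et al., 2013, Section 2.8). *Let $\xi_1,\dots,\xi_d$ be independent with $|\xi_i|\le M$. For $y>0$ and either choice of sign,*

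$$\mathbb P\Big(\pm\sum_i(\xi_i-\mathbb E\xi_i)>\big(2y\textstyle\sum_i\mathbb E\xi_i^2\big)^{1/2}+My/3\Big)\le e^{-y}.$$

For laws $P$ and $Q$ on $\mathbb R$, say that $P$ is a *$\delta$-tilt* of $Q$ if $f=dP/dQ$ is proportional to $e^{\delta z}$. In that case write

$$h=1-\Big(\int\sqrt f\,dQ\Big)^2.$$

The laws of totals of $m$ observations with parameters $\theta_1$ and $\theta_2$ are related in this way, with $\delta=\theta_1-\theta_2$ and $h=1-e^{-2mB(\theta_1,\theta_2)}$.

The next two lemmas describe a tilted pair and the two scores.

**Lemma A.2.** *Let $P$ be a $\delta$-tilt of $Q$. Let $X\sim P$ and $Y\sim Q$ be independent, and let $W=|X-Y|$. Then*

$$\mathbb E[\operatorname{sign}(X-Y)\mid X\wedge Y,\,X\vee Y]=\tanh(\delta W/2),\qquad h=1-\mathbb E\operatorname{sech}(\delta W/2).$$

*In particular, $h\asymp\mathbb E\min\{1,\delta^2W^2\}$ and $|\mathbb E\operatorname{sign}(X-Y)|\ge h$.*

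**Lemma A.3.** *Let $D$ be either score, computed from independent blocks of lengths $m\le\bar m$ with parameters $\theta_1$ and $\theta_2$.*

*(a) If $\theta_1=\theta_2$, then $\mathbb P(D>y)\le9e^{-y/4}$ for $y\ge0$. For the sign score this holds for any independent, identically distributed data.*

*(b) In general $\mathbb Ee^{-D/4}\le9e^{-I}$, where*

$$I=\begin{cases}\inf_\theta\{mB(\theta_1,\theta)+\bar mB(\theta_2,\theta)\}&\text{for the likelihood ratio score,}\\ m\min\{1,B(\theta_1,\theta_2)/2\}/256&\text{for the sign score.}\end{cases}$$

**Proof of Lemma A.2**: The pair $(X,Y)$ has density $f(z_1)$ with respect to the symmetric measure $Q\otimes Q$. Given that its values are $z<z'$, the events $X=z'$ and $X=z$ have probabilities proportional to $f(z')$ and $f(z)$. This gives the first identity.

Next, $\operatorname{sech}\{\delta(z_1-z_2)/2\}=2\sqrt{f(z_1)f(z_2)}/\{f(z_1)+f(z_2)\}$. This function is symmetric, so we may integrate it against $\{f(z_1)+f(z_2)\}/2$ in place of $f(z_1)$. The result is $1-h$. The last two claims follow from $1-\operatorname{sech}y\asymp\min\{1,y^2\}$ and $\tanh|y|\ge1-\operatorname{sech}y$. $\square$

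**Proof of Lemma A.3**: *Likelihood ratio score.* For $p=1,2$, let $L_p$ be the log-likelihood of block $p$, let $\hat L_p$ be its supremum, and let $\xi_p=\hat L_p-L_p(\theta_p)$. For each $\theta$, the event $\{L_p(\theta)-L_p(\theta_p)>y\}$ has probability at most $e^{-y}$ by Markov's inequality. For $\theta>\theta_p$ these events are upper half-lines for the block total. They are nested, so their union satisfies the same bound. The same applies to $\theta<\theta_p$. Hence $\mathbb P(\xi_p>y)\le2e^{-y}$, and integrating gives $\mathbb Ee^{\xi_p/2}\le3$.

We have $D/2=\inf_\theta\sum_p\{\hat L_p-L_p(\theta)\}$. If $\theta_1=\theta_2$, then $D/2\le\xi_1+\xi_2$. Thus $\mathbb Ee^{D/4}\le9$, and (a) follows.

In general, for every $\theta$,

$$2\hat L_1\ge2L_1\big(\tfrac{\theta_1+\theta}2\big)=L_1(\theta_1)+L_1(\theta)+2mB(\theta_1,\theta).$$

So $\hat L_1-L_1(\theta)\ge2mB(\theta_1,\theta)-\xi_1$, and likewise for the second block. Therefore $D/2\ge2I-\xi_1-\xi_2$, which gives (b).

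*Sign score.* For identically distributed data, Hoeffding's inequality gives $\mathbb P(|\zeta_q|\ge3q/4)\le2e^{-q/4}$. Summing over powers of two $q>y$ gives at most $2e^{-y/4}\sum_{j\ge0}e^{-(2^j-1)/4}\le9e^{-y/4}$.

For (b), let $B=B(\theta_1,\theta_2)$ and $y=m\min\{1,B/2\}$. The claim is trivial if $y<1$. Otherwise choose a power of two $q\in(y/2,y]$. By Lemma A.2, the common mean of the $q$ independent signs has absolute value at least $1-e^{-2mB/q}\ge1-e^{-4}\ge7/8$. Hoeffding's inequality gives $\mathbb P(D<q)\le e^{-q/128}$. Hence $\mathbb Ee^{-D/4}\le e^{-q/4}+e^{-q/128}\le2e^{-y/256}$. $\square$

We now turn to the contribution $T$ of one variate to the dense statistic. In the next two lemmas, $P$ is a $\delta$-tilt of $Q$, the variables $X\sim P$ and $Y_1,\dots,Y_N\sim Q$ are independent, and primed statistics come from an independent copy of these variables. Define the increasing function

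$$\omega(h)=\frac{Nh^2}{1+Nh}.$$

**Lemma A.4.** *For every $Q$ and $\delta$,*

$$\mathbb ET\ge\omega(h)/512,\qquad|T|\le4N,\qquad\mathbb ET^2\lesssim1+N\,\mathbb ET.$$

*If $\delta=0$, then $\mathbb ET=0$.*

**Lemma A.5.** *Suppose also that $W=|X-Y_1|$ satisfies $0<\mathbb EW^4\le\chi(\mathbb EW^2)^2<\infty$. Then $\mathbb ET\gtrsim h/(1+\chi/N)$.*

**Proof of Lemma A.4**: *Step 1: the means.* Write $\Phi=\Phi^+$ and $\Gamma=\Gamma^+$. The other sign is covered by negating the data and $\delta$.

Let $Z_0\sim P$ and $Z_1,\dots,Z_N\sim Q$ be independent. Put $u_j=(Z_0-Z_j)_+$ and $t_j=1-e^{-\delta u_j}$. Exchanging the first two coordinates of $Z$ multiplies its density by $f(Z_1)/f(Z_0)$. This equals $1-t_1$ wherever $\varphi(Z)$ or $\gamma(Z)$ is non-zero. Hence

$$\mathbb E\Phi=-\mathbb E[t_1\varphi(Z)],\qquad\mathbb E\Gamma=-\mathbb E[t_1\gamma(Z)].$$

The $t_j$ all have the same sign. Averaging over permutations of $Z_1,\dots,Z_N$ therefore gives

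$$|\mathbb E\Phi|=N^{-1/2}\,\mathbb EA,\qquad\mathbb E\Gamma=N^{-1}\,\mathbb EG,\tag{4}$$

where $A=G=0$ if $u=0$, and otherwise

$$A=\frac{\sum_ju_j|t_j|}{\|u\|},\qquad G=\sum_jt_j-\frac{\sum_ju_j\sum_ju_jt_j}{\|u\|^2}=\frac{\sum_{j<k}(u_j-u_k)(u_jt_k-u_kt_j)}{\|u\|^2}.$$

For either sign of $\delta$, the function $y\mapsto1-e^{-\delta y}$ is concave and vanishes at zero. Thus $u_j\ge u_k$ implies $u_jt_k\ge u_kt_j$, and so $G\ge0$. It follows that

$$\mathbb ET=\mathbb E\Gamma^++\mathbb E\Gamma^-+(\mathbb E\Phi^+)^2+(\mathbb E\Phi^-)^2\tag{5}$$

is a sum of non-negative terms. All four vanish if $\delta=0$.

*Step 2: conditioning on $Z_0$.* Write $\mathbb E_a$ for expectation given $Z_0=a$, and let $h_a=\mathbb E_a(1-e^{-\delta u_1/2})^2$. This is finite and non-decreasing in $a$. We claim that

$$\max\{\mathbb E_aG,\ (\mathbb E_aA)^2\}\ge N\omega(h_a)/8.\tag{6}$$

We may assume that $h_a>0$.

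Suppose first that $\delta>0$. Then $t_j\in[0,1]$ is increasing in $u_j$, so for $u_j\ge u_k$,

$$0\le u_jt_k-u_kt_j\le(u_j-u_k)t_k\le u_j-u_k.$$

By Lagrange's identity, when $u\neq0$,

$$0\le\|t\|^2-A^2=\frac{\sum_{j<k}(u_jt_k-u_kt_j)^2}{\|u\|^2}\le G.$$

Let $v=\mathbb E_a\|t\|^2\ge Nh_a$. If $\mathbb E_aG\ge v/2$, then (6) holds because $\omega(h_a)\le h_a$. Otherwise $\mathbb E_aA^2\ge v/2$. The $t_j$ are conditionally independent and bounded by one, so $\mathbb E_aA^4\le\mathbb E_a\|t\|^4\le v+v^2$. Hölder's inequality then gives

$$(\mathbb E_aA)^2\ge\frac{(\mathbb E_aA^2)^3}{\mathbb E_aA^4}\ge\frac{v^2}{8(1+v)}\ge\frac{N\omega(h_a)}8.$$

Suppose next that $\delta<0$, and put $w_j=|\delta|u_j$. Then $|t_j|=e^{w_j}-1$ and $\mathbb E_aw_j^2\le4h_a$. By Jensen's inequality in $\sum_{j\ge2}w_j^2$,

$$\mathbb E_aA\ge N\,\mathbb E_a\frac{w_1(e^{w_1}-1)}{\sqrt{w_1^2+4Nh_a}}\ge\frac N{\sqrt{1+Nh_a}}\,\mathbb E_a\frac{w_1(e^{w_1}-1)}{\sqrt{w_1^2+4}}.$$

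For $w\ge0$ we have $(e^{w/2}-1)^2=(e^w-1)\tanh(w/4)$ and $\tanh(w/4)\le\min\{1,w/4\}\le\sqrt2\,w/\sqrt{w^2+4}$. The last expectation is therefore at least $h_a/\sqrt2$. This proves (6).

*Step 3: choosing a side.* Let $a_0$ be a median of $P$. Since $e^{\delta(z-a_0)/2}$ is a multiple of $\sqrt{f(z)}$,

$$h=\min_c\int(1-c\sqrt f)^2\,dQ\le\int\big(1-e^{\delta(z-a_0)/2}\big)^2\,dQ(z).$$

The part of this integral over $z<a_0$ is $h_{a_0}$. The part over $z>a_0$ is the corresponding quantity for the negated data. By symmetry we may assume that $h_{a_0}\ge h/2$.

Then $\omega(h_a)\ge\omega(h)/4$ for all $a\ge a_0$, and these values of $a$ have $P$-probability at least $1/2$. By (6), one of $\mathbb E_aG$ and $(\mathbb E_aA)^2$ is at least $N\omega(h)/32$ on a set of $P$-probability at least $1/4$. Now (4) and (5) give $\mathbb ET\ge\omega(h)/512$.

*Step 4: second moments.* We have $0\le\varphi\le\sqrt N$, and $|\gamma|\le\max\{1,\varphi\}$ by the Cauchy–Schwarz inequality. At most one of the two terms defining $\Phi$ is non-zero, and similarly for $\Gamma$. Hence $|T|\le4N$ and $\Gamma^2\le1+\Phi^2$.

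By exchangeability of $Z_1,\dots,Z_N$, we have $\mathbb E\varphi(Z)^2\le1$. So

$$\mathbb E\Phi^2=\mathbb E[(2-t_1)\varphi(Z)^2]\le2+\sqrt N\,|\mathbb E\Phi|.$$

By (5), $\mathbb E(\Phi\Phi')^2=(\mathbb E\Phi^2)^2\le8+2N\,\mathbb ET$. The bound on $\mathbb ET^2$ follows. $\square$

**Proof of Lemma A.5**: Let $v=\mathbb EW^2$ and $w_0^2=2\chi v$. Since $\mathbb E[W^2;W>w_0]\le\mathbb EW^4/w_0^2$, we have $\mathbb E[W^2;W\le w_0]\ge v/2$.

Suppose that $|\delta|w_0\ge1$. Lemma A.2 gives $h\gtrsim\mathbb E\min\{1,W^2/w_0^2\}\ge1/(4\chi)$. The claim follows from Lemma A.4, because $\omega(h)=h/\{1+1/(Nh)\}$.

Suppose instead that $|\delta|w_0<1$. The statistics are translation invariant, so assume that $\mathbb EY_1=0$. Then $v=\mathbb EX^2+\mathbb EY_1^2$. By Lemma A.2,

$$|\mathbb E\Phi^+|=\mathbb E\frac{\sqrt N\,W\tanh(|\delta|W/2)}{\big\{W^2+\sum_{j\ge2}\big((X\vee Y_1)-Y_j\big)_+^2\big\}^{1/2}}.$$

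The same formula holds for $\Phi^-$ with $\big(Y_j-(X\wedge Y_1)\big)_+$ in the sum.

For any $a$ we have $\mathbb E(a\pm Y_j)_+^2\le a_+^2+v$. Moreover, at least one of $(X\vee Y_1)_+$ and $(-(X\wedge Y_1))_+$ is at most $M=\min\{|X|,|Y_1|\}$. Applying Jensen's inequality given $(X,Y_1)$ and adding the two formulas,

$$|\mathbb E\Phi^+|+|\mathbb E\Phi^-|\ge\mathbb E\frac{W\tanh(|\delta|W/2)}{\sqrt{W^2/N+M^2+v}}\ge\frac{|\delta|}3\,\mathbb E\frac{W^2\,\mathbb 1\{W\le w_0\}}{\sqrt{w_0^2/N+M^2+v}}.$$

Now $\mathbb E[W^2M^2]\le4\,\mathbb EX^2\,\mathbb EY_1^2\le v^2$. So $M^2$ has mean at most $2v$ under the probability measure with density proportional to $W^2\mathbb 1\{W\le w_0\}$. Jensen's inequality under that measure gives

$$|\mathbb E\Phi^+|+|\mathbb E\Phi^-|\ge\frac{|\delta|\sqrt v}{6\sqrt{3+2\chi/N}}.$$

Lemma A.2 gives $h\lesssim\delta^2v$, and the claim follows from (5). $\square$

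Our last lemma is a form of the standard second moment method.

**Lemma A.6.** *Let $\mathbb Q$ be a mixture of laws with no change. Let $\mathbb P_0,\dots,\mathbb P_{J-1}$ be mixtures that each put weight at least $0.9$ on a class $\mathcal A$ of alternatives. Suppose that*

$$\int\frac{d\mathbb P_j}{d\mathbb Q}\frac{d\mathbb P_k}{d\mathbb Q}\,d\mathbb Q\le e^{\Sigma_{jk}}$$

*for a symmetric matrix $\Sigma$ with operator norm at most $(x+\log J)/12$. Then no test of level $\varepsilon$ has power at least $1-\varepsilon$ throughout $\mathcal A$.*

**Proof of Lemma A.6**: Let $g=(x+\log J)/12$. Then $|\Sigma_{jk}|\le g$, and $J^{-2}\sum_{j,k}|\Sigma_{jk}|\le J^{-1}\|\Sigma\|_F\le g/\sqrt J$. By convexity, $e^y\le1+|y|(e^g-1)/g$ for $|y|\le g$. The likelihood ratio of $J^{-1}\sum_j\mathbb P_j$ to $\mathbb Q$ therefore has second moment at most

$$1+\frac{e^{x/12}J^{1/12}-1}{\sqrt J}\le e^{x/12}\Big(1+\frac{J^{1/12}-1}{\sqrt J}\Big)\le\tfrac76e^{x/12}\le\varepsilon^{-1/4}.$$

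If such a test existed, the Cauchy–Schwarz inequality would give $\{0.9(1-\varepsilon)\}^2\le\varepsilon^{3/4}$. This is false for $\varepsilon\le1/4$. $\square$

## B Proofs of Main Results

We first fix $C_0$. Consider a scale $m$, and suppose either that there is no change or that $2m\le\tau\le n/2$. The primed and unprimed statistics are then independent and identically distributed, and Lemma A.3(a) applies to every $\tilde D_i$.

Since $9e^{-\alpha_k/4}\le e^{-2k}/2$,

$$\mathbb E\Psi_{i,k}^2\le\mathbb E\Psi_{i,k}+2\,\mathbb P(\tilde D_i>\alpha_k)\le|\mathbb E\Psi_{i,k}|+e^{-2k}.$$

Also $\mathbb EV_k=\sum_i(\mathbb E\Psi_{i,k})^2$. So the second moments of the summands of $V_k$ add up to at most $2\,\mathbb EV_k+2de^{-4k}$.

Put $y_k=\ell\min\{k,K-k+1\}$. Then $\sqrt{de^{-4k}y_k}\le e^{-k}H$ and $y_k\le\ell e^{K-k}\le e^{1-k}H$. Apply Lemma A.1 to $V_k$ with $y=y_k$. Apply it also to $T$ with $y=\ell$, using Lemma A.4 and $N\ell\le2H$. In each case, the inequality $\sqrt{ab}\le(a+b)/2$ separates the mean from the square root. We obtain an absolute constant $C_0$ such that, for either choice of sign,

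$$\begin{aligned}\mathbb P\big(\pm(V_k-\mathbb EV_k)>\tfrac12\mathbb EV_k+C_0e^{-k}H\big)&\le e^{-y_k},\\ \mathbb P\big(\pm(T-\mathbb ET)>\tfrac12\mathbb ET+C_0H\big)&\le e^{-\ell}.\end{aligned}\tag{7}$$

**Proof of Theorem 4.1**: With no change, $D_i$ and $\tilde D_i$ have the same law, so $\mathbb EV_k=0$. Lemma A.4 gives $\mathbb ET=0$. By (7), the probability that $T$ or some $V_k$ exceeds its threshold is at most $e^{-\ell}+2\sum_{k\ge1}e^{-k\ell}\le5e^{-\ell}$.

Integrating the tail bound in Lemma A.3(a),

$$\mathbb Ee^{(D_i-\alpha_K)_+/8}\le1+9e^{-\alpha_K/4}\le1+e^{-2K}/2\le1+\ell/(2d).$$

Hence $\mathbb P(U>16\ell)\le e^{-2\ell+\ell/2}\le e^{-\ell}$, and so $\mathbb P(S_m>0)\le6e^{-\ell_m}$.

The values $\lfloor\log_2(n/m)\rfloor$ are distinct integers, each at least $3$. Summing over scales and both directions gives at most $2\varepsilon\sum_{j\ge3}j^{-2}\le\varepsilon$. For the sign score, no step has used the form of the null distributions. $\square$

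**Proof of Theorem 4.2**: By time reversal, assume that $\tau\le n/2$. Let $m$ be the largest power of two not exceeding $\min\{\tau/2,n/8\}$. Then $\tau/8<m\le\tau/2$ and $\bar m\ge n/16$.

Let $I_i$ be the quantity in Lemma A.3(b) for variate $i$, and put $e_i=I_i/9$. Write $B_i=B_i(\theta_{i,1},\theta_{i,2})$. For the likelihood ratio score, $e_i\gtrsim\mathcal E_i$. For the sign score, $e_i\gtrsim\min\{\mathcal E_i,\tau\}$, because $\mathcal E_i\le\tau B_i$. In both cases $e_i\le mB_i$, so

$$\min\{e_i,1\}\lesssim h_i:=1-e^{-2mB_i}.\tag{8}$$

Suppose that TWIN misses the change with probability greater than $\varepsilon$, and hence greater than $e^{-\ell}$. We will show that $\sum_ie_i\lesssim R(s,\kappa,b,\ell)$. This suffices, because $\ell=\ell_m\le5\ell(\kappa)$ and $R(s,\kappa,b,5y)\le5R(s,\kappa,b,y)$ for all $y>0$. We use the decomposition

$$e_i\le(e_i-K)_++\sum_{k=1}^K\mathbb 1\{e_i\ge k\}+\min\{e_i,1\},\tag{9}$$

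whose three parts are controlled by $U$, the $V_k$ and $T$ respectively.

*Large changes.* We have $U\ge\sum_{i:e_i>K}(D_i-\alpha_K)$. By Markov's inequality and Lemma A.3(b),

$$\mathbb P(U\le16\ell)\le e^{4\ell}\prod_{i:e_i>K}9e^{2K+3-9e_i}\le\exp\Big\{4\ell-9\sum_i(e_i-K)_+\Big\}.$$

The left side exceeds $e^{-\ell}$, so $\sum_i(e_i-K)_+\le\ell$.

*Intermediate changes.* If $e_i\ge k$, then $\mathbb P(D_i\le\alpha_k)\le9e^{3-7k}\le1/4$. Since also $\mathbb P(\tilde D_i>\alpha_k)\le1/4$, we have $\mathbb E\Psi_{i,k}\ge1/2$.

By (7), the probability of a miss can exceed $e^{-\ell}$ only if $\mathbb EV_k\le4C_0e^{-k}H$. Hence $\#\{i:e_i\ge k\}\lesssim\min\{s,e^{-k}H\}$ for each $k\le K$. Moreover,

$$\sum_{k\ge1}\min\{s,e^{-k}H\}\le\int_0^\infty\frac{2sHe^{-y}}{s+He^{-y}}\,dy=2s\log\Big(1+\frac Hs\Big)\le2\ell+2s\log\Big(1+\frac{\sqrt{d\ell}}s\Big).$$

*Small changes.* By (8), it remains to bound $\bar h=\sum_{i\in\mathcal S}h_i$, which is at most $s$. If $d\le\ell$, then $\bar h\le\ell$. So assume that $d>\ell$, in which case $H\le2\sqrt{d\ell}$.

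By (7), $\mathbb ET\le4C_0H$. Lemma A.4 then gives $\sum_i\omega(h_i)\lesssim H$. The identity $h^2=\omega(h)h+\omega(h)/N$ implies that $h\le\omega(h)+\sqrt{\omega(h)/N}$. By the Cauchy–Schwarz inequality,

$$\bar h\lesssim H+\sqrt{sH/N}.\tag{10}$$

If $b<\infty$, the block totals of an affected variate have excess kurtosis at most $b/m$. The same holds for $X-Y_1$, by additivity of cumulants. Since $(y+z)^4\le8(y^4+z^4)$, Lemma A.5 applies with $\chi=8(3+b/m)$. This gives

$$\bar h\lesssim H+\frac{bH}{mN}.\tag{11}$$

There are two cases for $N$. If $N\ge H/\ell$, then $sH/N\le d\ell\le H^2$, and (10) gives $\bar h\lesssim H$. Otherwise $N=\lfloor n/(4m)\rfloor\ge n/(8m)\ge1/(4\kappa)$. In either case, (10), (11) and $\bar h\le s$ yield

$$\bar h\lesssim\min\{s,\sqrt{d\ell}\}+\min\Big\{s,\ (\kappa s)^{1/2}(d\ell)^{1/4},\ \frac{b\sqrt{d\ell}}n\Big\}.$$

Finally,

$$\min\{s,\sqrt{d\ell}\}\le\frac s{\log2}\log\Big(1+\frac{\sqrt{d\ell}}s\Big).\tag{12}$$

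Summing (9) over $i$ completes the proof. $\square$

**Proof of Theorem 4.3**: In this proof constants may depend on $\min\{r,1\}$. Put $\ell=x+\log J$ and $\Lambda=\sqrt{d\ell}\ge1$. For $0\le j<J$, let $\tau_j=2^jt\le n/2$ and $\kappa_j=\tau_j/n$. It suffices to treat the three terms of $R$ separately, each by Lemma A.6.

In the count model, $\psi(\theta)=\sum_{q\ge1}a_qe^{q\theta}$. For the negative binomial, $a_q=r/q$ and $\Theta=(-\infty,0)$. For the Poisson, $a_q=\mathbb 1\{q=1\}$ and $\Theta=\mathbb R$. Thus

$$B(\theta,\theta')=\tfrac12\sum_qa_q\big(e^{q\theta/2}-e^{q\theta'/2}\big)^2.\tag{13}$$

In particular $\sqrt B$ satisfies the triangle inequality, so

$$\mathcal E_i\ge\tfrac12\tau_*B(\theta_{i,1},\theta_{i,2}).\tag{14}$$

*The first two terms.* Let $\beta>0$. For fixed $\theta$, we have $B(\theta,\theta_*)\to\infty$ as $\theta_*\uparrow\sup\Theta$. By continuity we can choose $\theta_*$ and $\vartheta_j<\theta_*$, all with means at least $\mu_0$, such that $\tau_jB(\vartheta_j,\theta_*)=\beta$.

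Under $\mathbb Q$, every parameter equals $\theta_*$. Under $\mathbb P_j$, an affected variate has parameter $\vartheta_j$ up to time $\tau_j$ and $\theta_*$ afterwards. Consider a variate that is affected under both $\mathbb P_j$ and $\mathbb P_k$. The logarithm of the null expectation of the product of its two likelihood ratios is

$$(\tau_j\wedge\tau_k)\sum_qa_qe^{q\theta_*}\big(1-e^{q(\vartheta_j-\theta_*)}\big)\big(1-e^{q(\vartheta_k-\theta_*)}\big)\le8\beta\rho_{jk},\qquad\rho_{jk}=2^{-|j-k|/2}.$$

Here we used $1-y\le2(1-\sqrt y)$, the Cauchy–Schwarz inequality and (13). The matrix $(\rho_{jk})$ has row sums, and hence operator norm, at most $6$.

Let one fixed variate be affected, and take $\beta=\ell/576$. Then Lemma A.6 applies, and $\mathcal E\gtrsim\ell$ by (14).

Next suppose that $s\le\Lambda$. Let $\mathcal S$ be uniform among sets of size $s$, and take $\beta=\log(1+\Lambda^2/s^2)/576$. For an independent copy $\mathcal S'$, Theorem 4 of Hoeffding (1963) bounds the moment generating function of $|\mathcal S\cap\mathcal S'|$ by that of a $\operatorname{Bin}(s,s/d)$ variable. Hence

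$$\mathbb Ee^{8\beta\rho_{jk}|\mathcal S\cap\mathcal S'|}\le\exp\Big\{\frac{s^2}d\big(e^{8\beta\rho_{jk}}-1\big)\Big\}\le e^{\rho_{jk}\ell/72},$$

where the last step uses $(1+y)^p\le1+py$ for $p\in[0,1]$. Lemma A.6 applies, and $\mathcal E\gtrsim s\log(1+\Lambda/s)$.

If $s>\Lambda$, use sets of size $\lfloor\Lambda\rfloor$ instead. This gives $\mathcal E\gtrsim\Lambda\ge s\log(1+\Lambda/s)$.

*The third term.* Let

$$M=\min\Big\{s,\ \sqrt{\kappa_0s\Lambda},\ \frac\Lambda{n\mu_0}\Big\}.$$

Let $c_1\le1$ be a small constant, chosen below, and put $C_1=\sqrt{80/c_1}$. If $M\le C_1\Lambda$, then $M\le C_1\min\{s,\Lambda\}$, and (12) reduces the claim to the second term. So assume that $M>C_1\Lambda$, and set

$$\eta=\frac\Lambda M,\qquad s_j=\frac{c_1M^2}{\kappa_j\Lambda},\qquad\pi_j=\frac{s_j}{2d}.$$

Then $n\mu_0\le\eta\le1/3$, $80\le s_j\le s$ and $\pi_j\le1/2$.

Let $Q_\lambda$ be the law of one variate with constant mean $\lambda/n$. Let $Q_{j,\lambda}$ be its law when the mean is $\lambda/n$ up to time $\tau_j$ and $2\eta/n$ afterwards. Define

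$$\bar Q=\tfrac12Q_1+\tfrac12Q_{2\eta},\qquad\nu_j=\tfrac12Q_{j,\eta}-Q_{j,2\eta}+\tfrac12Q_{j,3\eta},$$

and take $\mathbb Q=\bar Q^{\otimes d}$ and $\mathbb P_j=(\bar Q+\pi_j\nu_j)^{\otimes d}$. Since $Q_{j,2\eta}=Q_{2\eta}$ and $\pi_j\le1/2$, these are mixtures of laws in the count model.

Under $\mathbb P_j$, the number of affected variates is $\operatorname{Bin}(d,\pi_j)$. By Chebyshev's inequality it lies in $[s_j/4,s_j]$ with probability at least $1-8/s_j\ge0.9$.

In terms of the mean $\mu$, we have $a_1e^\theta=\mu/(1+\mu/r)$. The derivative of its square root with respect to $\sqrt\mu$ is $(1+\mu/r)^{-3/2}$, which is bounded below for $\mu\le1$. By (14) and the term $q=1$ of (13), each affected variate has $\mathcal E_i\gtrsim\kappa_j\eta$. So, with weight at least $0.9$, we have $|\mathcal S|\le s$ and

$$\mathcal E\gtrsim s_j\kappa_j\eta=c_1M.$$

It remains to check the condition of Lemma A.6. Write $\langle\nu,\nu'\rangle_Q=\sum_y\nu(y)\nu'(y)/Q(y)$. Each $\nu_j$ has total mass zero, so the integral in that lemma equals $(1+\pi_j\pi_k\langle\nu_j,\nu_k\rangle_{\bar Q})^d$. We may therefore take

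$$\Sigma_{jk}=d\,\pi_j\pi_k\langle\nu_j,\nu_k\rangle_{\bar Q}.$$

Let $\Sigma'$ be the same matrix with $Q_1$ in place of $\bar Q$. Since $\bar Q\ge Q_1/2$, we have $0\preceq\Sigma\preceq2\Sigma'$ as quadratic forms.

For an integer $0\le p\le n$, define

$$F_p(w)=\Big(1-\frac w{1+nr}\Big)^{-pr},$$

with $F_p(w)=e^{pw/n}$ in the Poisson case. Let $v,v'\in[0,1)$. Summing the negative binomial or exponential series shows that the laws of one observation with means $(1-v)/n$ and $(1-v')/n$ have inner product $F_1(vv')$ relative to the law with mean $1/n$. Hence, for $j\le k$ and $v_0=1-2\eta$,

$$\langle Q_{j,1-v},Q_{k,1-v'}\rangle_{Q_1}=F_{\tau_j}(vv')\,F_{\tau_k-\tau_j}(v_0v')\,F_{n-\tau_k}(v_0^2).\tag{15}$$

On $[0,1]$ we have $F_p\le e$. For $1\le q\le4$,

$$0\le F_p^{(q)}(w)=F_p(w)\prod_{l=0}^{q-1}\frac{pr+l}{1+nr-w}\lesssim(p/n)^q,$$

and the same bound is immediate in the Poisson case.

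Differentiate (15) twice in $v$ and twice in $v'$. Only the first factor involves $v$, so every resulting term contains a derivative of $F_{\tau_j}$ of order at least two. The result is therefore $O(\kappa_j^2)$. Now $\langle\nu_j,\nu_k\rangle_{Q_1}$ is one quarter of the second difference of (15), with step $\eta$, taken in both $v$ and $v'$. Thus $|\langle\nu_j,\nu_k\rangle_{Q_1}|\lesssim\eta^4\kappa_j^2$, and for $j\le k$,

$$|\Sigma'_{jk}|\lesssim\frac{s_js_k}d\,\eta^4\kappa_j^2=c_1^2\,\ell\,2^{-(k-j)}.$$

Summing along rows, the operator norm of $\Sigma'$, and hence that of $\Sigma$, is $O(c_1^2\ell)$. For small enough $c_1$ the latter is at most $\ell/12$, and Lemma A.6 applies. $\square$

**Proof of Corollary 4.4**: For the lower bound, apply Theorem 4.3 for each $t$ with $J=\lfloor\log_2(n/t)\rfloor$. This choice satisfies $x+\log J\ge\ell(t/n)/2$.

For the upper bound, apply Theorems 4.1 and 4.2 to the thinned data. The excess kurtosis of an original observation is $6/r+1/(\mu+\mu^2/r)$, so we may take $b=6/r+1/\mu_0$. By (12), the contribution of $6/r$ is absorbed by the second term of $R$. The same is true of $1/\mu_0$ when $n\mu_0\ge1$.

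The first two terms of $R$ are largest at $t=1$, where $\ell(1/n)=L$. When $\mu_0=0$, the third term is at most $\min\{s,s^{1/2}(dx)^{1/4}\}$, because $\kappa^2\ell(\kappa)\le\kappa^2x+\kappa\le x$ for $\kappa\le1/2$. It is within a constant factor of this value at $t=\lfloor n/2\rfloor$, where $t/n\ge1/3$. $\square$

## C Computational Discussion

All block totals can be read from cumulative sums, which cost $O(nd)$ to form. At scale $m$, the statistic $T$ costs $O(dn/m)$ and the sign scores cost $O(dm)$. As a function of $k$, each product $\Psi_{i,k}\Psi'_{i,k}$ is constant on an interval and zero elsewhere, so all the $V_k$ together cost $O(d+K)=O(d)$.

Summing over the dyadic scales, TWIN takes $O(nd)$ operations. The likelihood ratio score needs a further $O(d\log n)$ one-dimensional likelihood maximisations, which have closed forms for the Gaussian, Poisson and negative binomial families.
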